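# Pure Exploration on Causal Graphs: Whether Post-Action Context Helps Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner chooses an action and then sees the reward together with all other variables of a known causal graph whose mechanisms are unknown. We ask how the cost of finding a near-best action grows with the alphabet sizes, and when it is polynomially smaller than with rewards alone. We prove that no algorithm can decide the second question, even with only two action variables and no hidden confounders. We also give one fixed graph whose sample complexity is not captured, even up to subpolynomial factors, by any formula built from the alphabet sizes by sums, products, powers, minima and maxima.

Both results follow from an exact rate and known theorems about the entropy region. For every system of entropy caps and mutual information demands, we construct a graph on which the context saves a factor $k^{\Delta+o(1)}$. Here $k$ is the scale of the alphabets, and $\Delta$ measures how far limits of entropy vectors fall short of satisfying the system.

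## 1 Introduction

In best arm identification, a learner tries actions until it can name a good one with prescribed confidence. An experiment usually reveals more than its reward. Shahverdikondori, Abouei, Rezaeimoghadam and Kiyavash [SARK25] call this additional observation a *post-action context*. They give asymptotically optimal algorithms for two causal graphs on three vertices and show that discarding the context can be costly.

Their work is one case of a basic question about causal bandits [LLR16]: given a causal graph, how many experiments are needed, and how much does the context save? One would hope for a graphical criterion, like the one that determines which interventions can be optimal [LB18]. We show that, at fixed accuracy, there is no such criterion.

**Motivating Example.** A therapy combines two treatments $X_1,X_2$, each with $n$ options. After treatment we record two patient covariates $D,D'$, each with $d$ values, and three binary biomarkers $A,B,C$, which are the parents of the outcome $Y$. The rest of the graph is

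$$X_1\to A\leftarrow D\to B\leftarrow D'\to C\leftarrow X_2 .$$

Rewards alone require order $n^2$ rounds. We show that with the context the cost is $\min\{n^2,\,n+d\}$, up to a logarithmic factor. Thus the context helps long before the $d^2$ parameters of $B$ can be learned. What matters is how much information adjacent biomarkers share. In a larger graph, many pairs draw their shared information from the same covariates. The worst case then depends on which combinations of mutual informations are possible.

**Comparison to closely related work.** The analysis of [SARK25] assumes that the context distribution is known, and [ASEK26] removes this assumption for the graph $X\to Z\to Y$. For general graphs, [LLR16] gives an upper bound when the interventional laws of the reward's parents are known. With unknown mechanisms, [YHS+18] and [SMSB23] give upper bounds by estimating conditional probability tables, and [SMSB23] lists general lower bounds as an open direction. Our matching bounds concern sample sizes at which these tables cannot be estimated. Appendix A credits the tools we use.

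**Contributions.** We determine the exponent of the sample complexity on a family of graphs and show that it is the value of an optimization over the entropy region (Theorem 3.3). The upper bound comes from a new algorithm, *Fit-and-Splice*. It learns a mechanism only as accurately as the rest of the graph can detect, and then assembles synthetic experiments from pieces of real ones. Using a theorem of Yashfe, we deduce that it is undecidable whether the context gives a polynomial saving (Theorem 4.2). Using a theorem of Matúš, we deduce that one fixed graph has no closed-form rate (Theorem 4.3).

## 2 Preliminaries and Problem Setup

**Notations.** We write $[m]=\{1,\dots,m\}$, $\mathrm{pa}(v)$ for the parents of $v$, and $W_\alpha=(W_i)_{i\in\alpha}$. Distances between probability laws are in total variation.

**Best arm identification on a causal graph.** A *diagram* is a directed acyclic graph in which some roots are *action vertices* and one sink is the *reward* $Y\in\{0,1\}$. Every vertex has a finite alphabet. An *instance* assigns to each non-action vertex a conditional law given its parents, called its *mechanism*.

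In each round, the learner chooses the values $x$ of the action vertices. The other vertices are drawn afresh from their mechanisms. The learner sees $Y$ and the post-action context, which consists of all remaining vertices.

Fix $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$. An algorithm is *correct* if, on every instance, with probability at least $1-\delta$ it stops and returns an action whose mean reward is within $\varepsilon$ of the best. With $\tau$ denoting the stopping time, the sample complexity is

$$N=\inf_{\text{correct algorithms}}\ \sup_{\text{instances}}\mathbb E[\tau].$$

Let $N_0\ge N$ be the same quantity for algorithms that see only the rewards.

A *size profile* assigns an integer $e_v\ge0$ to each vertex $v\ne Y$. At scale $k\ge 2$, that vertex has $\max\{2,k^{e_v}\}$ values. We say that the context **helps** if, for some $\eta>0$ and all large $k$,

$$N(k)\le k^{-\eta}N_0(k).$$

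**Summary of Assumptions.** The graph and alphabets are known, the mechanisms are unknown, and there are no hidden variables. The parameters $\varepsilon,\delta$ stay fixed as the alphabets grow. We count samples and place no limit on computation.

### 2.1 The Entropy Region

The *entropy vector* of finite-valued variables $W_1,\dots,W_m$ is $g(\alpha)=H(W_\alpha)$, indexed by nonempty $\alpha\subseteq[m]$. Let $\overline\Gamma^*_m$ be the closure of the set of these vectors. For $g\in\overline\Gamma^*_m$, put

$$I_g(\alpha;\beta)=g(\alpha)+g(\beta)-g(\alpha\cup\beta).$$

We use three known results.

- **(E1)** $\overline\Gamma^*_m$ is a convex cone [ZY97]. In particular, it does not depend on the base of the logarithm.
- **(E2)** $\overline\Gamma^*_4$ is not polyhedral [Mat07].
- **(E3)** No algorithm decides, given $m$ and a nonnegative integer vector $h$, whether $h\in\overline\Gamma^*_m$ [Yas25].

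Result (E2) is used only in Theorem 4.3, and (E3) only in Theorem 4.2.

## 3 Relay Diagrams

A *relay diagram* joins $T\ge1$ copies of the motivating example, called *stages*. Start with a directed acyclic graph whose vertices we call *wires*. For each $t\in[T]$, choose two sets of wires $L_t$ and $R_t$. Then add:

- action vertices $E_0=X_1$ and $E_T=X_2$, each with $n$ values;
- roots $E_1,\dots,E_{T-1}$, each with $n^2$ values;
- roots $D_t,D_t'$ for $t\in[T]$, each with $d_t$ values;
- binary vertices $A_t,B_t,C_t$ for $t\in[T]$, with

$$\mathrm{pa}(A_t)=\{E_{t-1},D_t\}\cup L_t,\qquad \mathrm{pa}(B_t)=\{D_t,D_t'\}\cup R_t,\qquad \mathrm{pa}(C_t)=\{D_t',E_t\}\cup L_t .$$

The parents of $Y$ are the entries of $U=(A_1,B_1,C_1,\dots,A_T,B_T,C_T)$.

Let $\Omega$ be the set of joint values of the wires. We write $L_t(\omega)$ and $R_t(\omega)$ for the corresponding parts of $\omega\in\Omega$. A law on $\Omega$ is *compatible* if it factorizes according to the graph on the wires.

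Every relay diagram has

$$N_0=\Theta(n^2). \tag{1}$$

The upper bound is median elimination [EMM06]. For the lower bound, take $A_1=\mathbf 1\{X_1=x_1^*\}$, $C_T=\mathbf 1\{X_2=x_2^*\}$ and $Y=A_1C_T$, with $x^*$ uniformly random. All rewards are zero until $x^*$ is played.

### 3.1 Lower Bound

If adjacent binary vertices share enough randomness, they can conceal the best action, although that randomness is observed.

**Proposition 3.1 (Relay Lower Bound).** *Suppose that under some compatible law, for every $t$, the value of $L_t$ is almost surely a function of $R_t$, and each value of $L_t$ has probability at most $p_t$. Then, for some $c=c(T,\delta)>0$,*

$$N\ \ge\ c\,\min\Big\{n^2,\ \min_t d_t/p_t\Big\}-1 .$$

### 3.2 Learning Algorithm

Fix thresholds $K_t\ge1$. Given a law $Q$ on $\Omega$, call stage $t$ *weak at $\omega$* if $l=L_t(\omega)$ and $r=R_t(\omega)$ satisfy

$$Q(L_t=l,R_t=r)\le K_t\,Q(L_t=l)\,Q(R_t=r).$$

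Let $\Omega_t$ be the set of points in the support of $Q$ whose first weak stage is $t$. The algorithm takes $Q$ to be an estimate of the law of the wires. On $\Omega_t$, it separates the two actions at $B_t$.

**Fitting Rule.** Let $b_t(z,z',r)$ be the probability that $B_t=1$ when $(D_t,D_t',R_t)=(z,z',r)$. Let $\Phi_t$ consist of the functions

$$\varphi(z,z',r)=\sum_{\omega\in\Omega_t}Q(\omega\mid R_t=r)\,G(\omega)\,f(z,L_t(\omega))\,f'(z',L_t(\omega)),$$

where $G,f,f'$ range over all $\{0,1\}$-valued functions. Set $\varphi=0$ where $Q(R_t=r)=0$.

Let $\hat y_t(\varphi)$ be the average of $B_t\varphi(D_t,D_t',R_t)$ over a fresh batch of rounds. Let $\hat\pi_t$ be the product of the estimated laws of $D_t$ and $D_t'$ and the $Q$-law of $R_t$. Choose

$$\hat b_t\in\operatorname*{argmin}_{0\le b\le1}\ \max_{\varphi\in\Phi_t}\big|\hat y_t(\varphi)-\mathbb E_{\hat\pi_t}[b\varphi]\big|. \tag{2}$$

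**Splicing Rule.** A *left round* for $x_1$ plays $(x_1,1)$, and a *right round* for $x_2$ plays $(1,x_2)$. Fix $x=(x_1,x_2)$ and $\omega\in\Omega_t$. Among rounds whose wires equal $\omega$, pair the first $J$ left rounds for $x_1$ with the first $J$ right rounds for $x_2$.

Each pair gives a synthetic copy of $U$. Its entries before $B_t$ come from the left round, and its entries after $B_t$ come from the right round. Its entry $B_t$ is drawn with mean $\hat b_t(z,z',R_t(\omega))$, where $z$ is the left round's $D_t$ and $z'$ is the right round's $D_t'$.

Let $\hat q_x(\cdot\mid\omega)$ be the empirical law of these $J$ copies, or an arbitrary law if there are too few rounds. Put

$$\hat q_x=\sum_t\sum_{\omega\in\Omega_t}Q(\omega)\,\hat q_x(\cdot\mid\omega). \tag{3}$$

The parameters are

$$\gamma=\frac{\varepsilon}{78\,T\,8^T},\qquad N_1=\Big\lceil C\big(\max_t d_tK_t+|\Omega|\big)\Big\rceil,\qquad J=\lceil C\log(2n|\Omega|)\rceil,\qquad N_2=\Big\lceil \frac{2J|\Omega|}{\gamma}\Big\rceil,$$

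where $C=C(T,\varepsilon,\delta)$ is sufficiently large.

> **Algorithm 1: Fit-and-Splice**
>
> 1. Play any action $N_1$ times. Record the empirical laws of all $D_t,D_t'$. Let $Q$ be a compatible law closest to the empirical law of the wires.
> 2. Play any action $N_1$ more times and compute each $\hat b_t$ by (2).
> 3. For each value in $[n]$, play $N_2$ left rounds and, separately, $N_2$ right rounds. Compute every $\hat q_x$ by (3).
> 4. Round each entry of each $\hat q_x$ down to a multiple of $\gamma$. Keep one action for each resulting vector.
> 5. Play the kept actions until all their means are estimated within $\varepsilon/4$ with probability at least $1-\delta/4$. Return the one with the largest estimate.

**Proposition 3.2 (Relay Upper Bound).** *Suppose that, for every compatible law $Q$, the $Q$-probability that no stage is weak is at most $\gamma$. Then Algorithm 1 is correct and uses*

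$$O_{T,\varepsilon,\delta}\Big(\max_t d_tK_t+n|\Omega|\log(2n|\Omega|)\Big)$$

*rounds.*

The motivating example has $T=1$ and no wires, so $p_1=K_1=|\Omega|=1$. The two propositions and (1) give the rate announced there. The remaining lower bound $\Omega(n)$ comes from $Y=A_1=\mathbf 1\{X_1=x_1^*\}$, with all other context variables constant.

### 3.3 Optimal Sample Complexity

An *entropy system* $\Pi$ consists of positive integer *caps* $a_1,\dots,a_m$, with sum $\sigma$, and *demands* $(\alpha_t,\beta_t,c_t)$ for $t\in[T]$. Here $\alpha_t,\beta_t$ are nonempty subsets of $[m]$ and $c_t\in\{0,\dots,\sigma\}$. Its *deficit* is

$$\Delta(\Pi)=\min_{\substack{g\in\overline\Gamma^*_m\\ g(\{i\})\le a_i\ \forall i}}\ \max_t\ \big(c_t-I_g(\alpha_t;\beta_t)\big)_+ .$$

The minimum is attained by compactness, and $0\le\Delta(\Pi)\le\sigma$.

We associate a relay diagram with $\Pi$. Its wires are $W_1,\dots,W_m$ and $S_1,\dots,S_T$. There is an edge $W_i\to W_j$ whenever $i<j$, so the $W_i$ can have any joint law. Set

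$$\mathrm{pa}(S_t)=W_{\alpha_t},\qquad L_t=(W_{\alpha_t},S_t),\qquad R_t=(W_{\beta_t},S_t).$$

With $\nu=(2T+2)\sigma$, the alphabet sizes are:

| Vertex | $W_i$ | $S_t$ | $X_1,X_2$ | $D_t,D_t'$ | $E_1,\dots,E_{T-1}$ |
|---|---|---|---|---|---|
| Size | $k^{a_i}$ | $k^{2\sigma}$ | $k^{\nu}$ | $k^{2\nu-2\sigma-c_t}$ | $k^{2\nu}$ |

**Theorem 3.3 (Exact Exponent).** *For every entropy system $\Pi$, every $\varepsilon\in(0,1/2)$ and every $\delta\in(0,1)$, the associated diagram satisfies*

$$N_0(k)=\Theta(k^{2\nu}),\qquad N(k)=k^{\,2\nu-\Delta(\Pi)+o(1)}\quad\text{as }k\to\infty .$$

The hard instances have a unique best arm with gap at least $1/2$. The same rates therefore hold for exact best arm identification under that promise.

## 4 When Is Ignoring Post-Action Context Sub-Optimal?

Let $h$ be a positive integer vector indexed by the nonempty subsets of $[m]$. Define an entropy system $\Pi_h$ with one variable $V^\alpha$ for each such subset, capped at $h(\alpha)$. Write $V_i=V^{\{i\}}$ and $V_\beta=(V_i)_{i\in\beta}$. For each pair $\emptyset\ne\beta\subseteq\alpha$, include the demand

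$$I(V^\alpha;V_\beta)\ge h(\beta).$$

**Lemma 4.1.** *$\Delta(\Pi_h)=0$ if and only if $h\in\overline\Gamma^*_m$.*

By Theorem 3.3, the context helps on the diagram of $\Pi_h$ exactly when $h\notin\overline\Gamma^*_m$.

### 4.1 Undecidability

**Theorem 4.2.** *Fix $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$. No algorithm decides, given a diagram with two action vertices and a size profile, whether the context helps.*

In particular, the exponent of $N$ cannot in general equal a cut size, a width, or the value of a rational linear program computed from the input. Any such quantity could be compared with $2\nu$.

Two action vertices are necessary. Suppose there is only one, with $n$ values and a directed path to $Y$. Its child on that path can test for a secret value and pass the result along. Hence $N$ and $N_0$ are both $\Theta(n)$.

### 4.2 A Graph with No Closed-Form Rate

Theorem 4.2 leaves open the possibility that each individual graph has a simple rate. Call an expression a *closed form* if it is built from alphabet sizes and positive constants by finitely many sums, products, fixed real powers, minima and maxima.

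**Theorem 4.3.** *There is a diagram with 472 vertices for which no closed form $F$ satisfies $N=F\cdot k^{o(1)}$ along every size profile.*

## 5 Conclusion

The saving from post-action context can equal the value of an optimization over the entropy region. As a result, the fixed-accuracy sample complexity of causal bandits has no general exact graphical formula.

These results concern the exact exponent. The saving may be a very small power of $k$, and we do not rule out approximating the exponent. We also make no claim about the limit $\varepsilon\to0$ with fixed alphabets, where the tables can eventually be learned. It remains to identify broad classes of graphs on which the exponent is computable.

# Appendix

Appendix A discusses related techniques. Appendices B and C contain the proofs.

## A Further Discussion on Related Work

**Entropy and networks.** Chan and Grant [CG08] encode membership in $\overline\Gamma^*_m$ as a network coding problem, and $\Pi_h$ follows that idea. The uniform arrays in Appendix B.3 come from [CY02]. The hashing step is Slepian–Wolf coding [SW73], used to generate common randomness as in [AC98]. Our contribution is to show that these quantities determine the sample complexity of a bandit problem.

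**Estimation.** Rule (2) is a minimum distance estimator [Yat85]. Without wires, it estimates a matrix in the cut norm of [FK99]. Learning a predictor only relative to a class of tests is studied in [HPR22]. The statistical difficulty caused by observed covariates with very many values was emphasized in [RR97].

**Undecidability.** Li [Li23] proves undecidability for exact network coding. Exponents are insensitive to small losses in rate, so we need Yashfe's theorem about the closure of the entropy region. The result of [BHM+19] concerns set-theoretic independence for a class on an uncountable domain. Each learning problem considered here has finite alphabets.

## B Proofs of Section 3

### B.1 Proof of Proposition 3.1

Put $M=\min\{n^2,\min_t d_t/p_t\}$.

**The instances.** Give the wires the assumed law, and make the non-action roots $D_t,D_t',E_t$ uniform. Write $U=(U_1,\dots,U_{3T})$ and regard its entries as signs. Consecutive entries $U_i,U_{i+1}$ can both compute a *label* $\lambda_i$ from their parents:

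- $(D_t,L_t)$ for the pair $A_t,B_t$;
- $(D_t',L_t)$ for the pair $B_t,C_t$;
- $E_t$ for the pair $C_t,A_{t+1}$.

Each label takes any given value with probability at most $1/M$.

Draw $x^*$ uniformly from $[n]^2$. Draw independent uniform signs $f_i(\lambda)$, one for each position $i$ and possible label $\lambda$. These choices are fixed across rounds. For the inner entries $1<i<3T$, set

$$U_i=f_{i-1}(\lambda_{i-1})f_i(\lambda_i).$$

Set $U_1=f_1(\lambda_1)$ if $X_1=x_1^*$, and $U_{3T}=f_{3T-1}(\lambda_{3T-1})$ if $X_2=x_2^*$. An end entry whose condition fails is a fresh uniform sign. Finally, let $Y=\mathbf 1\{\prod_iU_i=1\}$.

Action $x^*$ has mean $1$, and every other action has mean $1/2$. A successful algorithm must therefore return $x^*$.

**Collisions.** Let $\kappa\le1/(6T)$ be a small constant. We may assume $\kappa M\ge1$, since otherwise the claim is trivial for $c\le\kappa$. Run an algorithm for at most $s=\lfloor\kappa M\rfloor$ rounds, and put $\ell=\lceil\sqrt{\kappa M}\rceil$.

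Call a round *active* if $X_1=x_1^*$ or $X_2=x_2^*$. Activity is determined before the round's context is drawn. We may thus draw the wires and non-action roots in advance, in two independent stacks. The first stack has $\ell$ draws and serves the first $\ell$ active rounds. The second has $s$ draws and serves the inactive rounds.

Join two draws if they have the same label at some position. Let $\mathcal B$ be the event that two draws from the first stack lie in one connected component. On $\mathcal B$, some two such draws are joined by a path whose interior lies in the second stack. By independence of the draws, a specified path of length $j$ is present with probability at most $(3T/M)^j$. Hence

$$P(\mathcal B)\le\frac{\ell^2}{2}\sum_{j\ge1}s^{j-1}\Big(\frac{3T}{M}\Big)^j\le\frac{3T\ell^2}{M}\le12T\kappa .$$

**A null experiment.** In the null experiment, both end entries are always fresh uniform signs, and everything else is unchanged. Its transcript is independent of $x^*$. Let $\mathcal F$ be the event that $x^*$ is played or returned, or that there are more than $\ell$ active rounds. The expected number of active rounds is at most $2s/n$, so

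$$P_{\rm null}(\mathcal F)\le\frac{s+1}{n^2}+\frac{2s}{n\ell}\le2\kappa+2\sqrt\kappa .$$

Now condition on $x^*$ and on stacks for which $\mathcal B$ fails. Flip all signs $f_i(\lambda)$ whose labels occur in one component. This preserves the inner entries of every draw. Within that component, it flips both potential end entries $f_1(\lambda_1)$ and $f_{3T-1}(\lambda_{3T-1})$.

Given all inner entries, the product of a draw's two potential end entries is determined. By the flipping symmetry, these pairs are independent across the first stack, and each coordinate is uniform. An active round with action other than $x^*$ reveals only one coordinate of a new pair. It therefore reveals a fresh uniform sign.

The two experiments consequently have the same conditional law until $\mathcal F$ occurs. Thus

$$P(\text{return }x^*\text{ within }s\text{ rounds})\le P(\m 	athcal B)+P_{\rm null}(\mathcal F)\le(12T+2)\kappa+2\sqrt\kappa .$$

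Choose $\kappa=\kappa(T,\delta)$ to make this at most $(1-\delta)/2$. A correct algorithm must then exceed $s$ rounds with probability at least $(1-\delta)/2$, averaged over the instances. So $N\ge(1-\delta)s/2$. ∎

### B.2 Proof of Proposition 3.2

Let $P$ be the true law of the wires. Each of the four random steps below fails with probability at most $\delta/4$.

**Step 1: Marginals.** The empirical law of $N_1$ samples on $d$ points has expected error at most $\sqrt{d/N_1}$. For large $C$, Markov's inequality makes all empirical laws in line 1 accurate within $\gamma/2$. Since $P$ is compatible, $Q$ is within $\gamma$ of $P$. Condition on these estimates.

**Step 2: Fitting.** Fix $t$. Every $\varphi\in\Phi_t$ takes values in $[0,1]$. Index the rounds of line 2 by $j$. For a fixed $G$, define

$$w_{jl}=B_t^{(j)}\sum_{\omega\in\Omega_t:\,L_t(\omega)=l}Q(\omega\mid R_t=R_t^{(j)})\,G(\omega),$$

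with $w_{jl}=0$ if the conditioning event is $Q$-null. By the definition of a weak stage,

$$0\le w_{jl}\le K_tQ(L_t=l),\qquad \sum_l w_{jl}\le1. \tag{4}$$

Let $\xi_j$ be independent uniform signs. The contraction inequality [LT91, Theorem 4.12] states that, for 1-Lipschitz functions $\psi_j$ vanishing at zero and any bounded set of vectors $v$,

$$\mathbb E\sup_v\Big|\sum_j\xi_j\psi_j(v_j)\Big|\le2\,\mathbb E\sup_v\Big|\sum_j\xi_jv_j\Big|.$$

For $f,f'\in\{0,1\}$ and $w\ge0$, we have $wff'=(w(f+f')-w)_+$. Also, grouping rounds by the value of $D_t$ gives

$$\mathbb E_\xi\sup_f\Big|\sum_j\xi_jw_{jl}f(D_t^{(j)},l)\Big|
\le\sum_z\Big(\sum_{j:D_t^{(j)}=z}w_{jl}^2\Big)^{1/2}
\le\Big(d_t\sum_jw_{jl}^2\Big)^{1/2}.$$

The same bound holds for $f'$. Applying contraction separately for each $l$, followed by (4) and Cauchy–Schwarz, yields

$$\begin{aligned}
\mathbb E_\xi\sup_{f,f'}\Big|\sum_{j,l}\xi_jw_{jl}f(D_t^{(j)},l)f'(D_t'^{(j)},l)\Big|
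&\le4\sum_l\Big(d_tK_tQ(L_t=l)\sum_jw_{jl}\Big)^{1/2}\\
&\le4\sqrt{d_tK_tN_1}.
\end{aligned}$$

By symmetrization, the expected maximum of $|\hat y_t(\varphi)-\mathbb E\hat y_t(\varphi)|$ over $f,f'$ is at most $8\sqrt{d_tK_t/N_1}\le\gamma$. Changing one round changes this maximum by at most $1/N_1$. By McDiarmid's inequality, it exceeds $2\gamma$ with probability at most $e^{-2N_1\gamma^2}$.

There are at most $T2^{|\Omega|}$ choices of $(t,G)$. For large $C$, a union bound shows that all these deviations are at most $2\gamma$.

The true law of $(D_t,D_t',R_t)$ is a product law within $3\gamma$ of $\hat\pi_t$. The objective in (2) is therefore at most $5\gamma$ at $b_t$, and hence at $\hat b_t$. It follows that $|\mathbb E_{\hat\pi_t}[(\hat b_t-b_t)\varphi]|\le10\gamma$ for all $\varphi\in\Phi_t$.

Replacing the estimated laws of $D_t,D_t'$ by the true ones costs at most $4\gamma$. Expanding $\varphi$, we obtain

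$$\Big|\sum_{\omega\in\Omega_t}Q(\omega)G(\omega)\,
\mathbb E_{D_t,D_t'}\Big[f(D_t,L_t(\omega))\,f'(D_t',L_t(\omega))\,(\hat b_t-b_t)(D_t,D_t',R_t(\omega))\Big]\Big|\le14\gamma. \tag{5}$$

By multilinearity, (5) holds for all $[0,1]$-valued $G,f,f'$. Condition on the fitted mechanisms.

**Step 3: Splicing.** Fix an action $x$ and $u\in\{0,1\}^{3T}$. Let $q_x(u\mid\omega)$ be the probability of $U=u$ when the wires are set to $\omega$, and let $q_x(u)$ be its average under $P$.

Fix $t$. Given $D_t=z$ and wires $\omega$, let $F(z,\omega)$ be the probability that the entries before $B_t$ agree with $u$. Define $F'(z',\omega)$ in the same way for the entries after $B_t$, given $D_t'=z'$. The function $F$ depends on the action only through $x_1$, and $F'$ only through $x_2$.

Write $b^u=b$ if $u$ specifies $B_t=1$, and $b^u=1-b$ otherwise. The factorization of the diagram gives

$$q_x(u\mid\omega)=\mathbb E_{D_t,D_t'}\big[F(D_t,\omega)\,b_t^u(D_t,D_t',R_t(\omega))\,F'(D_t',\omega)\big].$$

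For $\omega\in\Omega_t$, let $\tilde q_x(u\mid\omega)$ be the same expression with $\hat b_t$ in place of $b_t$. This is exactly the probability that a synthetic copy equals $u$.

Given $E_{t-1}$, the probability that all earlier stages agree with $u$ is a function of $\omega$ alone. The probability that $A_t$ agrees is a function of $(z,L_t(\omega))$. The corresponding statements hold on the right, given $E_t$. Averaging over $E_{t-1},E_t$ therefore expresses $F(z,\omega)F'(z',\omega)$ as a convex combination of products

$$G(\omega)\,f(z,L_t(\omega))\,f'(z',L_t(\omega)).$$

By (5), replacing $q_x(u\mid\omega)$ by $\tilde q_x(u\mid\omega)$ changes its $Q$-weighted sum over $\Omega_t$ by at most $14\gamma$.

Next consider any $\omega$ with $P(\omega)\ge\gamma/|\Omega|$. Each batch in line 3 contains at least $J$ occurrences of $\omega$, except with probability $e^{-J/4}$. If the batches are extended indefinitely, their first $J$ occurrences are independent samples from the conditional laws. Hoeffding's inequality and a union bound thus give, for large $C$,

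$$|\hat q_x(u\mid\omega)-\tilde q_x(u\mid\omega)|\le\gamma$$

simultaneously for all $x,u$ and all such $\omega\in\bigcup_t\Omega_t$. The points with $P(\omega)<\gamma/|\Omega|$ have total $P$-mass at most $\gamma$, and hence $Q$-mass at most $2\gamma$.

Replacing $P$ by $Q$ costs $\gamma$. Discarding the points with no weak stage costs another $\gamma$. Altogether,

$$|\hat q_x(u)-q_x(u)|\le(14T+5)\gamma\le19T\gamma .$$

**Step 4: Selection.** If two actions have the same rounded estimate, their laws of $U$ differ by at most $39T\gamma$ in each entry. The reward depends only on $U$, so their means differ by at most $39T\gamma8^T=\varepsilon/2$.

Some kept action is therefore $\varepsilon/2$-optimal, and line 5 returns an $\varepsilon$-optimal action. At most $(1+1/\gamma)^{8^T}$ actions are kept, so line 5 uses $O_{T,\varepsilon,\delta}(1)$ rounds. The other lines use $2N_1+2nN_2$ rounds. ∎

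### B.3 Proof of Theorem 3.3

Write $\Delta=\Delta(\Pi)$. The claim about $N_0$ is (1).

**Upper bound.** If $\Delta=0$, use $N\le N_0$. Otherwise put

$$\gamma_0=\frac{\gamma}{T+1},\qquad K_t=\gamma_0^{-2}k^{2\sigma+c_t-\Delta}\ge1 .$$

Let $Q$ be compatible. For a given stage, denote the values of $W_{\alpha_t},W_{\beta_t},S_t$ by $w,w',s$, and define

$$\rho_t=\frac{Q(w,w')}{Q(w)Q(w')}.$$

Since $Q(s\mid w,w')=Q(s\mid w)$, the ratio that determines whether stage $t$ is weak is

$$\frac{Q(w,w',s)}{Q(w,s)Q(w',s)}=\frac{\rho_t}{Q(s\mid w')}. \tag{6}$$

Let $\mathcal E$ be the event that $\rho_t>k^{c_t-\Delta}/\gamma_0$ for every $t$. We claim that $Q(\mathcal E)<\gamma_0$.

Suppose not, and put $Q'=Q(\cdot\mid\mathcal E)$. Take logarithms to base $k$. Let $g$ be the entropy vector of the $W_i$ under $Q'$. It satisfies the caps and belongs to $\overline\Gamma^*_m$ by (E1).

Let $\mathrm{KL}_\alpha$ be the divergence of the $Q'$-law of $W_\alpha$ from its $Q$-law. Data processing gives $\mathrm{KL}_{\alpha\cup\beta}\ge\mathrm{KL}_\alpha$, and $Q'\le Q/\gamma_0$ gives $\mathrm{KL}_\beta\le\log(1/\gamma_0)$. Hence, for every $t$,

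$$I_g(\alpha_t;\beta_t)=\mathbb E_{Q'}[\log\rho_t]+\mathrm{KL}_{\alpha_t\cup\beta_t}-\mathrm{KL}_{\alpha_t}-\mathrm{KL}_{\beta_t}>c_t-\Delta .$$

This contradicts the definition of $\Delta>0$ and proves the claim.

Since $S_t$ has $k^{2\sigma}$ values, the event $Q(s\mid w')<\gamma_0k^{-2\sigma}$ has probability at most $\gamma_0$. Outside these $T$ events and $\mathcal E$, equation (6) shows that some stage is weak. So Proposition 3.2 applies. Finally,

$$d_tK_t=\gamma_0^{-2}k^{2\nu-\Delta},\qquad n|\Omega|=k^{\nu+(2T+1)\sigma}=k^{2\nu-\sigma}\le k^{2\nu-\Delta}.$$

Thus $N=O(k^{2\nu-\Delta}\ln k)$.

**Lower bound.** Fix $\eta>0$. Shrink a minimizer in the definition of $\Delta$ slightly, and approximate it by an entropy vector. By (E1) and continuity, we obtain a finitely supported law $p$ with rational probabilities whose entropy vector $g$, in bits, satisfies

$$g(\{i\})\le a_i,\qquad I_g(\alpha_t;\beta_t)\ge c_t-\Delta-\eta .$$

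Fix a common denominator of these probabilities, and let $\ell$ be its largest multiple not exceeding $\log_2k$. Draw uniformly an $\ell\times m$ array whose rows have empirical law $p$. Let $W_i$ be column $i$.

By invariance under row permutations, $W_\alpha$ is uniform on the arrays whose rows have empirical law $p_\alpha$. Their number $v(\alpha)$ satisfies [CT06, Theorem 11.1.3]

$$(\ell+1)^{-|\mathrm{supp}\,p|}\,2^{\ell g(\alpha)}\le v(\alpha)\le2^{\ell g(\alpha)} .$$

So $v(\alpha)=k^{g(\alpha)+o(1)}$, and each $W_i$ fits in its alphabet.

Given $W_{\beta_t}$, the variable $W_{\alpha_t}$ has exactly

$$v_t=v(\alpha_t\cup\beta_t)/v(\beta_t)\le k^\sigma$$

possible values. Choose a uniformly random function $\chi_t$ from the values of $W_{\alpha_t}$ to $[2Tv_t]$. The probability that another of the $v_t$ candidates has the same hash as the true value is at most $1/(2T)$.

We can therefore fix the hashes so that, with probability at least $1/2$, no such collision occurs at any stage. Condition the array on this event, and use the resulting law for the $W_i$.

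Let $S_t$ encode $\chi_t(W_{\alpha_t})$ together with an independent uniform element of a set of size $\lfloor k^{2\sigma}/(2Tv_t)\rfloor$. For large $k$, this size is at least $k^{2\sigma}/(4Tv_t)$.

The resulting law of the wires is compatible, and $R_t$ determines $L_t$. Each value of $L_t$ has probability at most

$$p_t=\frac{2}{v(\alpha_t)}\cdot\frac{4Tv_t}{k^{2\sigma}}=k^{-2\sigma-I_g(\alpha_t;\beta_t)+o(1)} .$$

Thus $d_t/p_t\ge k^{2\nu-\Delta-\eta-o(1)}$ for every $t$. Proposition 3.1 gives the same lower bound on $N$. Since $\eta$ was arbitrary, the theorem follows. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

Suppose that $h$ is a limit of entropy vectors of variables $V_1,\dots,V_m$. Set $V^\alpha=V_\alpha$. The extended entropy vectors converge to a vector that meets every cap and demand, so $\Delta(\Pi_h)=0$.

Conversely, suppose that a limit of entropy vectors meets the caps and demands. It obeys the Shannon inequalities, so we use ordinary entropy notation for it. For $i\in\alpha$,

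$$H(V_i\mid V^\alpha)=H(V_i)-I(V_i;V^\alpha)\le h(\{i\})-h(\{i\})=0 .$$

Consequently,

$$h(\alpha)\le I(V^\alpha;V_\alpha)\le H(V_\alpha)\le H(V^\alpha)\le h(\alpha).$$

Its restriction to $V_1,\dots,V_m$ is therefore $h$, and so $h\in\overline\Gamma^*_m$. ∎

### C.2 Proof of Theorem 4.2

Suppose that such an algorithm exists, and let $h$ be a nonnegative integer vector, with $h(\emptyset)=0$. If $h$ is not monotone and submodular, it is not in $\overline\Gamma^*_m$.

Otherwise, delete every $i$ with $h(\{i\})=0$. This does not affect membership, because $h(\alpha\cup\{i\})=h(\alpha)$ for such an $i$. If no element remains, then $h=0$ belongs to the cone.

In the remaining case all entries are positive, and we can construct the diagram and size profile of $\Pi_h$. By Theorem 3.3 and Lemma 4.1, the context helps exactly when $h$ lies outside the cone. We would thus decide membership, contradicting (E3). ∎

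### C.3 Proof of Theorem 4.3

Take $m=4$. The graph associated with $\Pi_h$ does not depend on $h$. It has 15 wires $W_i$ and $T=3^4-2^4=65$ stages. Its number of vertices is

$$15+6T+(T+1)+1=472.$$

Both its size profile and $\nu$ are linear functions of $h\in\mathbb R^{15}$.

Suppose that a closed form $F$ gives its sample complexity. By induction on the expression, $F=\Theta(k^{\phi(h)})$ along these profiles, where $\phi$ is continuous, positively homogeneous and piecewise linear with finitely many pieces.

Put $\psi=2\nu-\phi$. Theorem 3.3 gives $\psi(h)=\Delta(\Pi_h)$ at every positive integer point. By Lemma 4.1 and homogeneity, a positive rational point lies in $\overline\Gamma^*_4$ exactly when $\psi$ vanishes there.

The cone $\overline\Gamma^*_4$ has nonempty interior. Indeed, for each nonempty $\beta$, giving the variables in $\beta$ one common fair bit produces the entropy vector $\alpha\mapsto\mathbf 1\{\alpha\cap\beta\ne\emptyset\}$. These 15 vectors are linearly independent by inclusion–exclusion.

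Divide the nonnegative orthant into finitely many closed, full-dimensional polyhedral cones on which $\psi$ is linear. Consider a piece that meets the interior of $\overline\Gamma^*_4$. The function $\psi$ vanishes at all rational points of an open subset of that piece, and hence on the whole piece. Since positive rational points are dense in the piece, it is contained in $\overline\Gamma^*_4$.

These pieces cover the interior of $\overline\Gamma^*_4$. Their union is closed, so it equals $\overline\Gamma^*_4$. A convex cone that is a finite union of polyhedral cones is generated by finitely many rays, and is therefore polyhedral. This contradicts (E2). ∎
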